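# An exponential gap between neural network surrogates and Gaussian processes with standard kernels for a Darcy inverse problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural network surrogates for Bayesian inverse problems are expected to scale better with the number of parameters than Gaussian process emulators. We prove such a gap for Darcy flow with nondegenerate point observations and a periodic Gaussian prior of Matérn type. For a level set permeability, a Gaussian process reaches error $\varepsilon$ uniformly in the parameter dimension only if the number of training points or the inverse nugget exceeds $\exp(\varepsilon^{-c})$. This holds for Gaussian scale mixture kernels with any linear transformation of the inputs, and for kernels invariant under sign changes, however the design and hyperparameters are chosen. For bounded emulators, the bound passes to the mean and marginal approximate posteriors. For a lognormal permeability of smoothness $\nu<d/2$, the first class of kernels admits no algebraic rate when the inverse nugget and training outputs grow polynomially. In both models, a tanh network that globally minimizes a least squares or physics-informed energy loss reaches error $\varepsilon$ with polynomially many weights and training points, independently of the parameter dimension.

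## 1 Introduction

Sampling the posterior of an inverse problem for a partial differential equation (PDE) takes many evaluations of the forward model, which is therefore often replaced by a surrogate. Gaussian process (GP) regression is the established choice [26, 2]. Jimenez-Beltran, Teckentrup, Vergari and Zygalakis [17] propose a physics-informed neural network instead, and argue that it copes better with a growing parameter dimension $d_\theta$. Their experiments have $d_\theta\le5$, and the convergence rates they quote for both surrogates deteriorate with $d_\theta$. This leaves open whether the advantage is intrinsic, or whether better length scales, dimension reduction or active learning would remove it. Kernel methods are, after all, competitive in numerical benchmarks [4].

Existing theory does not decide the question. For holomorphic forward maps, dimension-independent rates are known for neural and spectral surrogates alike [22]. Lower bounds in operator learning concern the worst operator in a class, and apply to networks themselves [20]. In learning theory, networks are known to outperform linear and kernel methods on classes of ridge functions in isotropic high dimension [3, 27, 18]. A PDE forward map is different: it is one fixed function, its variables have decaying importance, and the emulator may be adapted to it. We are not aware of an earlier proof of a superpolynomial gap in this setting.

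We study Darcy flow in dimension $d\ge2$, with a periodic Gaussian prior of Matérn type and sensors placed where the flow in a homogeneous medium does not stagnate. Our contributions are the following.

1. For level set permeabilities, of any prior smoothness, a GP with a radial or sign-symmetric kernel needs $\exp(cd_\theta)$ training points, or an exponentially small nugget, to reach error $d_\theta^{-C}$ (Theorem 1). Radial kernels may use any linear map of the inputs. The kernel and design may be chosen with full knowledge of the forward map.

2. For all data vectors but one, a corresponding bound holds for the mean and marginal posteriors of any such bounded emulator (Theorem 2). Accounting for the predictive variance does not remove the obstruction.

3. For lognormal permeabilities with $\nu<d/2$, where the forward map is analytic, radial kernels admit no dimension-independent algebraic rate, provided the inverse nugget and training outputs grow polynomially (Theorem 3).

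4. In both models, globally optimized tanh networks need only polynomially many weights and training points, uniformly in $d_\theta$. The training points can be collocation points, so that no PDE is solved (Theorem 4).

The lower bounds are the main contribution. They rest on the singular response of the observations to a small inclusion, which can appear at too many places for a kernel to adapt to them all. Several tools have precedents. Averaging over a symmetry group goes back to Ismagilov [16], and Fourier localization was used for depth separation in [12]. Small inclusions are analyzed in [8], and poles at complex contrast in [5]. The network emulates a linear solver, following [19].

Sections 2 and 3 describe the problem and the surrogates. Sections 4 and 5 prove the lower bounds, Section 6 treats neural networks, and Section 7 discusses limitations.

## 2 Preliminaries

### 2.1 Parametric PDE Formulation

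Let $d\ge2$, $D=(0,1)^d$, $f\in L^\infty(D)$ and $g\in C^2(\overline D)$. We consider
$$-\nabla\cdot(a\nabla u)=f\ \text{ in }D,\qquad u=g\ \text{ on }\partial D,\qquad a=\Lambda(\alpha(\cdot,\theta)).\tag{1}$$
View $D$ as a subset of $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$. Let $\phi_j$ list the constant $1$ and the pairs $\sqrt2\cos(\omega\cdot x)$, $\sqrt2\sin(\omega\cdot x)$, in order of increasing frequency $|\omega_j|$. The field is the Karhunen–Loève expansion
$$\alpha(x,\theta)=\sum_{j=1}^{d_\theta}\theta_j\psi_j(x),\qquad\psi_j=\sqrt{\mu_j}\,\phi_j,\qquad\theta\sim\pi_0=\mathcal N(0,I).$$
The eigenvalues agree within each pair and satisfy $\mu_j\asymp(1+|\omega_j|)^{-2s}$, where $s=\nu+d/2$ and $\nu>0$. This includes the covariances $(\tau^2-\Delta)^{-s}$. We take $d_\theta$ odd, so that $\alpha$ is stationary.

Fix $0<\beta<\min(\nu,1)$. Fernique's theorem [6] and Jensen's inequality give
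$$\mathbb E\exp\big(c\|\alpha\|_{C^\beta(\mathbb T)}^2\big)\le C,\tag{2}$$
uniformly in $d_\theta$ and for every subsum of the expansion. We study two models.

* **Threshold model (T).** The link $\Lambda:\mathbb R\to[a_-,a_+]\subset(0,\infty)$ is nondecreasing and equals $a_-$ on $(-\infty,t_0]$. For some $p\ge0$ and $c>0$, we have $\Lambda(t_0+t)\ge a_-+ct^p$ for $0<t\le1$.
* **Lognormal model (L).** Here $\Lambda=\exp$ and $\nu<d/2$.

**Example 1.** Model (T) includes the two-valued link of the Bayesian level set method [15]. With $d=s=2$, this is a periodic version of the Darcy benchmark of [21]. Model (T) also includes lognormal permeabilities truncated above and below.

**Example 2.** Model (L) is the lognormal Darcy equation of [17, Example 1]. The eigenvalue decay of the isotropic exponential covariance corresponds to $\nu=1/2$.

### 2.2 Bayesian Inverse Problems

Fix distinct points $x_1,\dots,x_{d_y}\in D$ and put $\mathcal G(\theta)=(u(x_i,\theta))_{i=1}^{d_y}$. Given data $y$ and a positive definite noise covariance $\Gamma$, the posterior is
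$$\pi^y(d\theta)\propto\exp\big(-\tfrac12\|y-\mathcal G(\theta)\|_\Gamma^2\big)\,\pi_0(d\theta),\qquad\|z\|_\Gamma^2=z^T\Gamma^{-1}z.$$
The maximum principle [14, Chapter 8] gives $|\mathcal G|\le C(1+1/\min a)$. In particular, $\mathcal G$ is bounded in (T).

Let $u_0$ solve (1) with $a\equiv a_-$ in (T) and $a\equiv1$ in (L), and put $\mathcal G_0=(u_0(x_i))_i$. **Throughout, we assume that $\nabla u_0(x_i)\ne0$ for every $i$.** If $f$ is real analytic and $u_0$ is not constant, this holds for almost all sensor positions.

Constants $c,C>0$ may depend on the fixed problem data, including $y$ and $\Gamma$. They never depend on $d_\theta$, the kernel or the design. For functions of $\theta$, the norm $\|\cdot\|_q$ and inner product $\langle\cdot,\cdot\rangle$ refer to $\pi_0$.

## 3 Surrogate Models in Bayesian Inverse Problems

### 3.1 Gaussian Process Regression

A continuous positive semidefinite kernel with $k(\theta,\theta)\le1$ is *admissible* if it is of one of two types.

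* *Radial:* for some matrix $A$ and probability measure $\varpi$ on $[0,\infty)$,
$$k(\theta,\theta')=\int e^{-t|A(\theta-\theta')|^2/2}\,\varpi(dt).$$
This covers Matérn and squared exponential kernels with any length scales, rotation or linear dimension reduction.
* *Sign-symmetric:* $k(S\theta,S\theta')=k(\theta,\theta')$ for every diagonal matrix $S$ of signs. This covers products and averages of stationary univariate kernels, as well as many nonstationary kernels.

Write $\|\cdot\|_k$ for the norm of the reproducing kernel Hilbert space $H_k$. We use two standard rules: $\|F_1F_2\|_{k_1k_2}\le\|F_1\|_{k_1}\|F_2\|_{k_2}$, and
$$\|F\|_{k_1+k_2}^2=\min\{\|F_1\|_{k_1}^2+\|F_2\|_{k_2}^2:F=F_1+F_2\}.$$
The sign-symmetric kernels contain $1$ and are closed under products and convex combinations. The same is true of the radial kernels with a given $A$.

For a design $\Theta$ of $N$ points, amplitude $\sigma^2$ and relative nugget $\lambda>0$, the predictive means and variance are
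$$m_i(\theta)=k(\theta,\Theta)\big(k(\Theta,\Theta)+\lambda I\big)^{-1}\mathcal G_i(\Theta),$$
$$k_N(\theta)=\sigma^2\Big(k(\theta,\theta)-k(\theta,\Theta)\big(k(\Theta,\Theta)+\lambda I\big)^{-1}k(\Theta,\theta)\Big).$$
The surrogate has *log-size $n$* if $N$, $1/\lambda$, $\sigma^2$ and the absolute values of the training outputs are at most $e^n$. Diagonalizing the Gram matrix then gives
$$\|m_i\|_k\le|\mathcal G_i(\Theta)|/\sqrt\lambda\le e^{2n}.\tag{3}$$
Our forward error bounds for $m_i$ use only (3). They therefore also cover the physics-informed GP of [2] with a nugget, whose means obey the same estimate up to a constant when $N$ counts all observed functionals.

Following [26, 17], define
$$l(m,v)=\det(\Gamma+vI)^{-1/2}\exp\big(-\tfrac12\|y-m\|^2_{\Gamma+vI}\big),$$
and let $\pi_{\rm mean}\propto l(m,0)\pi_0$ and $\pi_{\rm marginal}\propto l(m,k_N)\pi_0$.

### 3.2 Neural Networks

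Let $e_j$ be the products of sines with frequencies at most $Q$ in each variable, normalized in $H_0^1(D)$. A feedforward tanh network with outputs $c_j(\theta)$ defines
$$\hat u(x,\theta)=g(x)+\sum_jc_j(\theta)e_j(x).$$
The surrogate $\hat m_i(\theta)$ is the average of $\hat u(\cdot,\theta)$ over a ball $B(x_i,\varrho)$. We consider the losses
$$\frac1N\sum_{j=1}^N|\hat m(\theta^j)-\mathcal G(\theta^j)|^2\qquad\text{and}\qquad\frac1N\sum_{j=1}^N\Big(\tfrac12a|\nabla_x\hat u|^2-f\hat u\Big)(x^j,\theta^j),\tag{4}$$
where $\theta^j\sim\pi_0$ and $x^j\sim{\rm Unif}(D)$ are independent. The second is the deep Ritz loss [11]. It replaces the strong residual of [17], which is not defined for discontinuous $a$.

## 4 Lower Bounds for the Threshold Model

In this section we assume (T). We construct a test function that correlates with $\mathcal G$ at a polynomial level, but only at an exponentially small level with the unit ball of $H_k$.

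### 4.1 Creation of a Small Inclusion

**Proposition 1.** *Let $w\in\mathbb R^{d_y}\setminus\{0\}$. There is a ball $B_*\Subset D$ such that, whenever $a_-\le a\le a_+$ and $q=a-a_-$ is supported in $B_*$,*
$$|\mathcal G-\mathcal G_0|\le C\int q,\qquad w\cdot(\mathcal G_0-\mathcal G)\ge c\int q.$$

*Proof.* Let $z_i$ be the Dirichlet Green function of $-a_-\Delta$ with pole $x_i$, and put $z=\sum_iw_iz_i$. If $q$ vanishes near the sensors, then
$$u_0(x_i)-u(x_i)=\int q\,\nabla u\cdot\nabla z_i.$$
Write $[F]^2=\int q|F|^2$, $v=u-u_0$ and $\kappa=1-a_-/a_+<1$. Since $q\le\kappa a$ and $\int a|\nabla v|^2=-\int q\nabla u_0\cdot\nabla v$, we have $[\nabla v]\le\kappa[\nabla u_0]$. This gives the first bound on any ball at positive distance from the sensors and from $\partial D$. It also gives
$$w\cdot(\mathcal G_0-\mathcal G)\ge\Big(\inf_{B_*}\nabla u_0\cdot\nabla z-\kappa\sup_{B_*}|\nabla u_0|\sup_{B_*}|\nabla z|\Big)\int q.$$
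Choose $i$ with $w_i\neq0$. Near $x_i$, the field $\nabla z$ is a nonzero multiple of $(x-x_i)/|x-x_i|^d$ plus a bounded term. Along one of the two rays from $x_i$ parallel to $\nabla u_0(x_i)$, the angle between $\nabla u_0$ and $\nabla z$ therefore tends to zero as $x\to x_i$. Take a sufficiently small ball about a point where its cosine exceeds $\kappa$. ∎

Let $B_0$ be concentric with $B_*$ and have half its radius. Let $K$ be large, and suppose the expansion contains all frequencies up to $2K$, which holds if $d_\theta\ge CK^d$. Put
$$\mathcal I=\{j:K<|\omega_j|\le2K\},\qquad X=\sum_{j\in\mathcal I}\theta_j\psi_j,\qquad\alpha'=\alpha-X.$$
The fields $X$ and $\alpha'$ are independent and stationary, and $|\mathcal I|\asymp K^d$. Set
$$\delta=K^{-s},\qquad H=LK^{-\nu}\sqrt{\log K},$$
where $L\ge1$ will be fixed later.

**Proposition 2.** *For $K\ge C(L)$ and every $x_0\in\mathbb T$, there is an event $E$, determined by $\alpha'$ and of probability at least $K^{-C(L)}$, on which $\|\alpha'\|_{C^\beta}\le K$, $\alpha'(x_0)\ge t_0-\delta/10$, and*
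$$\alpha'(x)\le t_0+\delta/10-H\min(1,K^2|x-x_0|^2)\qquad\text{for all }x\in\mathbb T.$$

*Proof.* By (2), $\|\alpha'\|_{C^\beta}\le C$ with probability at least $1/2$. On this event, the set where $\alpha'\ge\max\alpha'-\delta/20$ has volume at least $c\delta^{d/\beta}$. By Fubini's theorem and stationarity, the event
$$\|\alpha'\|_{C^\beta}\le C,\qquad\alpha'(x_0)\ge\max\alpha'-\delta/20$$
has probability at least $c\delta^{d/\beta}$. For some deterministic $|t|\le C$, its intersection $E_0$ with $\{|\alpha'(x_0)-t|\le\delta/20\}$ has probability at least $c\delta^{1+d/\beta}$.

Let $b(x)$ be the average of $\cos(\omega\cdot x)$ over $|\omega|_\infty\le K/\sqrt d$. This is a product of normalized Dirichlet kernels, so $1-b(x)\ge c_0\min(1,K^2|x|^2)$. Let $E$ be the translate of $E_0$ by the function
$$t_0-t-c_0^{-1}H\big(1-b(\cdot-x_0)\big).$$
The stated inequalities hold on $E$. The shift uses no mode in $\mathcal I$, and its coefficient vector $z$ in the basis $(\psi_j)$ satisfies
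$$|z|^2\le C+CH^2K^{2s-d}\le CL^2\log K.$$
A Gaussian change of measure and Cauchy–Schwarz give $\mathbb P(E)\ge\mathbb P(E_0)^2e^{-|z|^2}$. ∎

### 4.2 A Test Function

Define
$$Y=X(x_0)/\delta,\qquad Z=K^{\nu-1+d/3}\nabla X(x_0).$$
These centred Gaussian variables are independent by stationarity. They satisfy ${\rm Var}\,Y\asymp K^d$ and $\mathbb E|Z|^2\le CK^{2d/3}$. Consider the waves
$$W_{\tau,\eta}=1_E\,e^{i(\tau Y+\eta\cdot Z)},\qquad|\tau|\ge1/9,\quad|\eta|\le1.\tag{5}$$
Let $T_k$ be the integral operator of $k$ on $L^2(\pi_0)$. Its trace is at most one, and the reproducing property gives
$$|\langle F,W\rangle|\le\|F\|_k\langle W,T_kW\rangle^{1/2}.\tag{6}$$

**Proposition 3.** *Let $K$ be large.*

*(a) For every $x_0$, every wave (5), and every positive trace class operator $T$ commuting with sign changes, $\langle W_{\tau,\eta},TW_{\tau,\eta}\rangle\le e^{-cK^d}\operatorname{tr}T$.*

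*(b) For every radial $k$, there is $x_0\in B_0$ such that $\langle W_{\tau,\eta},T_kW_{\tau,\eta}\rangle\le e^{-cK^d}$ for all waves (5).*

*Proof.* We have $\tau Y+\eta\cdot Z=\xi\cdot\theta_{\mathcal I}$, where
$$\xi_j=\tau\psi_j(x_0)/\delta+O(K^{-d/6}).\tag{7}$$

(a) One member of each sine–cosine pair has $|\phi_j(x_0)|\ge1$, and hence $|\xi_j|\ge c$. Expand the wave as
$$\sum_{J\subset\mathcal I}1_E\prod_{j\in J}i\sin(\xi_j\theta_j)\prod_{j\in\mathcal I\setminus J}\cos(\xi_j\theta_j).$$
The terms have different parities, so they lie in mutually orthogonal $T$-invariant subspaces. Each has squared norm at most $\prod_j(1+e^{-2\xi_j^2})/2\le e^{-cK^d}$. Summing the traces of $T$ over these subspaces proves (a).

(b) Let $\Sigma$ be the $\mathcal I\times\mathcal I$ block of $A^TA$. Let $U$ be the span of its $M=\lfloor c_1K^d\rfloor$ leading eigenvectors, and let $\Sigma_M$ be the $M$th eigenvalue.

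The vector $\psi(x)=(\psi_j(x))_{j\in\mathcal I}$ has constant squared length $\asymp K^d\delta^2$. By orthogonality of the $\phi_j$, the mean of $|\Pi_U\psi(x)|^2$ over $\mathbb T$ is at most $CM\delta^2$. If $c_1$ is small in terms of $|B_0|$, some $x_0\in B_0$ therefore has $|\Pi_U\psi(x_0)|^2\le|\psi(x_0)|^2/2$. By (7), ${\rm dist}(\xi,U)^2\ge cK^d$ for all waves (5).

Write the Gaussian kernel of scale $t$ as $\mathbb E_\zeta e^{i\zeta\cdot(\theta-\theta')}$ with $\zeta\sim\mathcal N(0,tA^TA)$. Since $E$ is independent of $\theta_{\mathcal I}$, its quadratic form at the wave is at most
$$\mathbb E_\zeta e^{-|\zeta_{\mathcal I}+\xi|^2}=\det(I+2t\Sigma)^{-1/2}\exp\big(-\xi^T(I+2t\Sigma)^{-1}\xi\big).$$
If $t\Sigma_M\ge1$, the first factor is at most $3^{-M/2}$. Otherwise the second is at most $\exp(-{\rm dist}(\xi,U)^2/3)$. Integrate against $\varpi$. ∎

**Proposition 4.** *Let $\Psi\in C^2(\mathbb R^{d_y})$ with $\nabla\Psi(\mathcal G_0)\ne0$. If $K\ge C$, $d_\theta\ge CK^d$ and $k$ is admissible, there is a real function $W$ with $\|W\|_\infty\le1$ such that*
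$$\langle\Psi(\mathcal G),W\rangle\ge K^{-C},\qquad\langle W,T_kW\rangle\le e^{-cK^d}.$$
*Moreover, $\langle W,TW\rangle\le e^{-cK^d}\operatorname{tr}T$ for every $T$ as in Proposition 3(a). Consequently,*
$$\|\Psi(\mathcal G)-F\|_1\ge K^{-C}-e^{-cK^d}\|F\|_k\qquad\text{for all }F\in H_k.\tag{8}$$

*Proof.* Apply Proposition 1 with $w=\nabla\Psi(\mathcal G_0)$. Choose $x_0\in B_0$ by Proposition 3(b) if $k$ is radial, and arbitrarily otherwise. Put $R=\Psi(\mathcal G_0)-\Psi(\mathcal G)$, which is bounded.

*Step 1: the variable $Y$ switches the inclusion on.* Call $X$ regular if
$$\max\big(\|X\|_{L^\infty},\,K^{-1}\|\nabla X\|_{L^\infty},\,K^{-2}\|\nabla^2X\|_{L^\infty}\big)\le H/4.$$
These trigonometric polynomials have pointwise variance at most $CK^{-2\nu}$. By Bernstein's inequality, their suprema are controlled on a grid of $CK^d$ points. Hence $X$ is regular except with probability $CK^{d-cL^2}$.

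Suppose that $E$ holds, $X$ is regular and $|Z|\le K^{d/24}$. Then $|\nabla X(x_0)|^2/(HK^2)\le\delta K^{-d/12}$. Use Taylor's formula for $|x-x_0|\le1/K$ and the supremum bound elsewhere to obtain
$$\alpha(x)\le t_0+\delta(Y+\tfrac15)-\tfrac12H\min(1,K^2|x-x_0|^2).$$
If $Y\le-1$, then $a\equiv a_-$ and $R=0$.

If $1\le Y\le2$, then $a-a_-$ is supported in $B(x_0,1/K)$, because $\delta/H\to0$. Also, $\alpha(x_0)\ge t_0+0.9\delta$ and $\|\alpha\|_{C^\beta}\le2K$. Thus $\alpha\ge t_0+\delta/2$ on a ball of radius $(\delta/5K)^{1/\beta}$. Proposition 1 and Taylor's formula for $\Psi$ give $R\ge K^{-C_1}$, where $C_1$ does not depend on $L$.

*Step 2: a filter with a spectral gap.* Fix a nonzero smooth $\chi\ge0$ supported in $[1,2]$, and put
$$\rho_1(t)=\sum_{j=0}^M(-1)^j\binom Mj\chi(t+3j).$$
Every term with $j\ge1$ is supported in $(-\infty,-1]$. Moreover, $|\hat\rho_1(\tau)|=|1-e^{3i\tau}|^M|\hat\chi(\tau)|$. Define $\rho$ by removing the frequencies $|\tau|<1/9$ from $\rho_1$. Then
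$$\sup|\rho-\rho_1|\le C3^{-M},\qquad\int|\hat\rho|\le C2^M.$$
Let $\chi_*\ge0$ be a Schwartz function on $\mathbb R^d$ with $\chi_*(0)=1$ and Fourier support in the unit ball. Set $W_0=1_E\,\rho(Y)\chi_*(Z)$.

*Step 3: correlation.* Under the conditions of Step 1, $R\rho_1(Y)\ge K^{-C_1}\chi(Y)$. Also, $\mathbb E[\chi(Y)\chi_*(Z)]\ge cK^{-d/2-d^2/3}$. Integrating first over $X$, we find
$$\frac{\langle R,W_0\rangle}{\mathbb P(E)}\ge cK^{-C_1-d/2-d^2/3}-C3^{-M}-C2^M\Big(K^{d-cL^2}+\sup_{|z|>K^{d/24}}\chi_*(z)\Big).$$
First choose $M=\lceil C_2\log K\rceil$ to make the second term negligible. Then choose $L$ to make the third negligible, using the rapid decay of $\chi_*$. Proposition 2 gives $\langle R,W_0\rangle\ge K^{-C}$.

*Step 4: conclusion.* By Fourier inversion, $W_0$ is a superposition of the waves (5) with total weight at most $C2^M$. Put $W=-W_0/(C2^M)$. Proposition 3 and Minkowski's inequality give both quadratic form bounds. Taking $T$ to be the projection onto constants shows that $|\langle1,W\rangle|\le e^{-cK^d}$, so the constant $\Psi(\mathcal G_0)$ can be dropped. Finally, (8) follows from (6). ∎

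### 4.3 Error in the Forward Map

**Theorem 1.** *Assume (T). There is $C$ such that, for $n\ge C$, $d_\theta\ge Cn$ and every $i$, the following hold.*

*(a) If $k$ is admissible and $\|F\|_k\le e^{2n}$, then*
$$\|\mathcal G_i-F\|_1\ge n^{-C}.$$
*In particular, this holds for the mean of every GP surrogate of log-size $n$ with an admissible kernel.*

*(b) Let $V\subset L^2(\pi_0)$ be a random subspace of dimension at most $e^n$ whose law is invariant under sign changes of $\theta$. With probability at least $1-e^{-n}$, we have $\inf_{F\in V}\|\mathcal G_i-F\|_2\ge n^{-C}$.*

*Proof.* Apply Proposition 4 with $\Psi(z)=z_i$ and $K^d$ a large multiple of $n$. Part (a) follows from (8).

For (b), the operator $T=\mathbb E\,\Pi_V$ commutes with sign changes and has trace at most $e^n$. Hence $\mathbb E\|\Pi_VW\|_2^2\le e^{-3n}$, and $\|\Pi_VW\|_2\le e^{-n}$ with the stated probability. On this event,
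$$\|\mathcal G_i-\Pi_V\mathcal G_i\|_2\ge\langle\mathcal G_i,W\rangle-\langle\mathcal G_i,\Pi_VW\rangle\ge K^{-C}-Ce^{-n}.\qquad∎$$

The outputs are bounded, and the amplitude does not affect the mean. Error below $d_\theta^{-C}$ therefore requires $\max(N,1/\lambda)\ge e^{cd_\theta}$ for large $d_\theta$. Likewise, a small error $\varepsilon$ uniformly in $d_\theta$ requires $\max(N,1/\lambda)\ge\exp(\varepsilon^{-c})$.

Part (b) needs no nugget. It covers exact interpolation with a fixed sign-symmetric kernel and a design drawn from the prior. It also covers sparse Hermite expansions, and networks with frozen, independent, symmetric random hidden weights.

### 4.4 Evaluation of Posterior Approximations

In the next result the surrogate may depend on $y$, so designs that target the posterior are included. The boundedness assumption is of the form used in [17, Theorem 1].

**Theorem 2.** *Assume (T) and $y\ne\mathcal G_0$. Let $n\ge C$ and $d_\theta\ge Cn\log n$. Every GP surrogate of log-size $n$ with an admissible kernel satisfies*
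$${\rm KL}(\pi^y\,\|\,\pi_{\rm mean})\ge n^{-C}.$$
*If in addition $\sup_\theta(|m(\theta)|^2+k_N(\theta))\le C_S^2$, then, with $C$ also depending on $C_S$,*
$$d_{\rm TV}(\pi^y,\pi_{\rm mean})\ge n^{-C},\qquad d_{\rm TV}(\pi^y,\pi_{\rm marginal})\ge n^{-C}.$$

*Proof.* The kernel
$$\tilde k(\theta,\theta')=\tfrac14\big(1+k(\theta,\theta')+k(\theta,\theta')^2+k(\theta,\theta)k(\theta',\theta')\big)$$
and all its powers are admissible. The term subtracted in $k_N/\sigma^2$ is the sum of the squares of the $N$ components of $(k(\Theta,\Theta)+\lambda I)^{-1/2}k(\Theta,\cdot)$. Each component has $H_k$ norm at most one. Hence $1$, $m_i$ and $k_N$ have $H_{\tilde k}$ norm at most $e^{Cn}$.

Put $\ell=\log(d\pi^y/d\pi_{\rm mean})$ and $\Psi(z)=\frac12\|y-z\|_\Gamma^2$. Then $\ell=\Psi(m)+b-\Psi(\mathcal G)$, where the normalizing term satisfies $|b|\le C+\sup\Psi(m)\le e^{Cn}$. Apply (8) with the kernel $\tilde k^2$ and $K^d\asymp n$ to obtain $\|\ell\|_1\ge n^{-C}$.

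The function $\varphi(t)=t+e^{-t}-1$ is convex and satisfies $\varphi(t)\ge\varphi(|t|)$. Since $d\pi^y/d\pi_0\ge c$,
$${\rm KL}(\pi^y\,\|\,\pi_{\rm mean})=\mathbb E_{\pi^y}\varphi(\ell)\ge\varphi(c\|\ell\|_1)\ge n^{-C}.$$

For total variation, take $\Psi=l(\cdot,0)$. The function $l$ is analytic near the box $[-C_S,C_S]^{d_y}\times[0,C_S^2]$. Its Chebyshev truncation of degree $M$ in each variable has uniform error $Ce^{-cM}$, and the absolute values of its monomial coefficients sum to at most $C^M$. Thus $l(m,0)$ and $l(m,k_N)$ are each within $Ce^{-cM}$ of a function of norm at most $e^{CnM}$ for a power of $\tilde k$.

All normalizing constants lie in $[c,C]$. For either approximate posterior, (8) therefore gives
$$C\,d_{\rm TV}\ge K^{-C}-e^{CnM-cK^d}-Ce^{-cM}.$$
Take $M$ to be a large multiple of $\log K$, and then $K^d$ a large multiple of $n\log n$. ∎

This also limits the delayed acceptance diagnostic of [17] when proposals are independent draws from the surrogate posterior $\pi_S$. The stationary second-stage rejection probability is then $d_{\rm TV}(\pi^y\otimes\pi_S,\pi_S\otimes\pi^y)\ge d_{\rm TV}(\pi^y,\pi_S)$.

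## 5 Lower Bounds for the Lognormal Model

In model (L), the response to a small inclusion is analytic for real amplitudes, but has a pole at a complex amplitude. Write $\mathsf G(\alpha)=u(x_i)$ for the observation with $a=e^\alpha$, and $h_r=h((\cdot-x_0)/r)$. The following statement is proved in Appendix A.

**Proposition 5.** *Let $0<\beta<1$. There are a radial $h\in C_c^\infty(B(0,1))$ with $h(0)=1$, a ball $B_0\Subset D$, and constants $r_0,R_0,C>0$ with the following property. Let $x_0\in B_0$ and $r\le r_0$, and let $\alpha,e$ be real functions of $C^\beta$ norm at most $r_0$. If a polynomial $P$ is bounded by $S\ge2$ on the complex disc $|t|\le R_0$, then*
$$\int_{-1}^1|\mathsf G(\alpha+t(h_r+e))-P(t)|^2\,dt\ge(r/S)^C.$$

**Theorem 3.** *Assume (L), and let $\frac12+\frac\nu d<\gamma<1$. For $n\ge C(\gamma)$, $d_\theta\ge n^3$, every radial $k$ and every $F$ with $\|F\|_k\le e^{2n}$,*
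$$\|\mathcal G_i-F\|_2\ge\exp(-n^\gamma).$$

If the inverse nugget and training outputs are polynomial in $N$, the worst error over $d_\theta$ thus decays more slowly than every power of $N$.

*Proof.* *Step 1: $F$ is nearly polynomial in most directions.* Let $M=\lceil C_0n\rceil$. Let $U$ be the span of the $M$ leading eigenvectors of $\Sigma=A^TA$, and let $\Sigma_M$ be the $M$th eigenvalue. Split $k=k_1+k_2$, where $k_1$ contains the scales with $t\Sigma_M>1/100$. Split $F=F_1+F_2$ accordingly, with both norms at most $e^{2n}$.

The Gaussian kernel of scale $t$ has Hilbert–Schmidt norm $\det(I+4t\Sigma)^{-1/4}$. By (6),
$$\|F_1\|_2^2\le e^{4n}(1.04)^{-M/4}.$$
For a unit vector $v\perp U$, let $\Pi_v$ be the projection onto Hermite degrees at least $M$ in the variable $v\cdot\theta$. The scales in $k_2$ satisfy $t\,v^T\Sigma v\le1/100$. The reproducing property for derivatives gives $|\partial_v^MF_2|^2\le e^{4n}(2M-1)!!\,100^{-M}$. Hence
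$$\|\Pi_vF_2\|_2^2\le\|\partial_v^MF_2\|_2^2/M!\le e^{4n}50^{-M}.$$
For large $C_0$, we obtain $\|\Pi_vF\|_2\le e^{-n}$ for every such $v$.

*Step 2: one such direction creates a bump.* Choose $0<\eta<1/4$ with $\frac12+(1+\eta)\frac\nu d<\gamma$, and put $r=n^{-(1+\eta)/d}$. Equip the span of $\phi_1,\dots,\phi_{d_\theta}$ with the norm
$$\Big\|\sum_jb_j\phi_j\Big\|_*^2=\sum_j(1+r|\omega_j|)^{2s}b_j^2.$$
This space contains all frequencies up to $r^{-2}$, so the truncation $\tilde h_r$ of $h_r$ differs from $h_r$ by $o(1)$ in $C^1$. The coordinates of $\tilde h_r$ in the associated orthonormal basis are $c_j\phi_j(x_0)$, where $|c_j|\le Cr^d$ and $c_j$ does not depend on $x_0$.

The fields $\sum_jz_j\psi_j$ with $z\perp U$ form a subspace of codimension at most $M$. Averaging over $x_0$ as in Proposition 3(b), we find $x_0\in B_0$ and $z\perp U$ such that
$$\sum_jz_j\psi_j=\tilde h_r+e_1,\qquad\|e_1\|_*^2\le CMr^{2d}\le Cr^dn^{-\eta}.$$
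Cauchy–Schwarz gives $\|e_1\|_{C^\beta}\le Cr^{-\beta-d/2}\|e_1\|_*$, which tends to zero if $\beta$ is fixed sufficiently small. Therefore $\sum_jz_j\psi_j=h_r+e$ with $\|e\|_{C^\beta}=o(1)$. We have $|z|\le Cr^{-s}\|\tilde h_r+e_1\|_*\le Cr^{-\nu}$, and evaluation at $x_0$ gives $|z|\ge c$. Put $v=z/|z|$.

*Step 3: $\mathcal G_i$ is not nearly polynomial along $v$.* Write $\theta=\theta^\perp+tz$ with $\theta^\perp\perp z$. The untruncated field gives positive probability to every centred $C^\beta$ ball. By Anderson's inequality [6], $\|\alpha(\cdot,\theta^\perp)\|_{C^\beta}\le r_0$ with probability at least $c$. By (2) and Markov's inequality, we also have $\mathbb E[\mathcal G_i^2\mid\theta^\perp]\le C$ on at least half of this event.

For such $\theta^\perp$, the function $(I-\Pi_v)\mathcal G_i$ is a polynomial in $t$. Taylor expansion at zero bounds the normalized Hermite polynomial of degree $j$ by $e^{\sqrt j|\zeta|}$ at $\zeta\in\mathbb C$. On $|t|\le R_0$, our polynomial is therefore bounded by $S=C\sqrt M\,e^{R_0\sqrt M|z|}$. The density of $t$ on $[-1,1]$ is at least $ce^{-|z|^2/2}$. Proposition 5 yields
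$$\|\Pi_v\mathcal G_i\|_2\ge\exp\big(-C(\sqrt M|z|+|z|^2+\log n)\big)\ge\exp\big(-Cn^{1/2+(1+\eta)\nu/d}\big).$$
Subtracting $\|\Pi_vF\|_2\le e^{-n}$ completes the proof. ∎

## 6 Polynomial Bounds for Neural Surrogates

In model (L), we evaluate the losses (4) with $\alpha$ clipped at $\pm C\sqrt{\log(1/\varepsilon)}$. Errors are still measured against the original problem.

**Theorem 4.** *Assume (T) or (L). There is $C$ such that, for every $0<\varepsilon<1/2$ and every $d_\theta$, one can choose $Q$, $\varrho$, a tanh architecture with at most $\varepsilon^{-C}$ weights, and a weight bound at most $\varepsilon^{-C}$, with the following property. If $N\ge\varepsilon^{-C}$, a global minimizer of either loss (4) over this class satisfies*
$$\mathbb E\|\mathcal G-\hat m\|_2^2\le C\varepsilon^2,\qquad\mathbb E\,d_{\rm TV}(\pi^y,\hat\pi)\le C\varepsilon,$$
*where $\hat\pi\propto l(\hat m,0)\pi_0$ and the expectation is over the training points.*

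*Proof.* Call a quantity polynomial if it is at most $\varepsilon^{-C}$. In (L), clipping changes $\mathcal G$ by at most $C\varepsilon$ in $L^2$, by (2). We may therefore assume in both models that $\kappa^{-1}\le a\le\kappa$, with $\kappa$ polynomial.

*Step 1: point values.* Near the sensors, $u$ has a Hölder norm of fixed exponent with bounded second moment. In (T), this is the De Giorgi–Nash theorem [14]. In (L), apply interior Schauder estimates on balls of radius $c(1+\|\alpha\|_{C^\beta})^{-1/\beta}$, after dividing $a$ by its value at the centre. This gives the bound $Ce^{C\|\alpha\|_{C^\beta}}$, and (2) applies. Thus
$$\|\mathcal G-\hat m\|_2^2\le C\varrho^c+C\varrho^{-d}\,\mathbb E_\theta\|u-\hat u\|_{H^1}^2.\tag{9}$$
Choose $1/\varrho$ polynomial so that the first term is at most $\varepsilon^2$.

*Step 2: spatial approximation.* The monotone link is, up to a constant, a mixture of step functions of total mass at most $\kappa$. If a random variable $Y$ has bounded density, splitting according to its distance from each step gives
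$$\mathbb E|\Lambda(Y)-\Lambda(Y')|\le C\kappa\,(\mathbb E|Y-Y'|)^{1/2}.\tag{10}$$
This applies to $Y=\alpha(x)$, whose variance is at least $\mu_1$.

Extend $w=u-g$ oddly and $a$ evenly to the torus of period two. There $-\nabla\cdot(a\nabla w)=\tilde f+\nabla\cdot(a\tilde g)$, where $\tilde f$ is bounded and the reflected gradient $\tilde g$ is bounded and of bounded variation. For the difference operator $\Delta_z$ with increment $|z|\le1$, the energy estimate gives
$$\|\nabla\Delta_zw\|_{L^2}\le C\kappa^2|z|^{1/2}+C\kappa\|(1+|\nabla w|)\Delta_za\|_{L^2}.$$
In (L), use $|\Delta_za|\le\kappa\|\alpha\|_{C^\beta}|z|^\beta$. In (T), Meyers' estimate [23] bounds $\nabla w$ in $L^q$ for a fixed $q>2$, and we use Hölder's inequality and (10). In both cases, $\mathbb E\|\nabla\Delta_zw\|_{L^2}^2\le C\kappa^C|z|^c$.

Average over $|z|\le1/Q$ and apply Parseval's identity and Céa's lemma. The Galerkin solution in the span of the $e_j$ then has mean square $H^1$ error at most $C\kappa^CQ^{-c}$.

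*Step 3: the network.* Let $\alpha_J$ retain the first $J$ modes. Then
$$\mathbb E|\alpha(x)-\alpha_J(x')|^2\le C(|x-x'|^{2\beta}+J^{-2\nu/d}).$$
Replace $\alpha$ by the values of $\alpha_J$ at the centres of a grid. Replace $\Lambda$ by a sum of equal steps at its quantiles, and each step by a steep tanh. Thresholds of more than polynomial size may be truncated, by the Gaussian tail bound.

By (10), this defines a piecewise constant $\tilde a\in[\kappa^{-1},\kappa]$ for which $\mathbb E\|a-\tilde a\|_{L^1}^2$ is below any prescribed power of $\varepsilon$. Its values are computed by one tanh layer with polynomial size and weights. Replacing $a$ by $\tilde a$ changes the Galerkin coefficients by at most $C(\kappa Q)^C\|a-\tilde a\|_{L^1}$.

The new Galerkin system $\mathsf Ac=\mathsf b$ is affine in the values of $\tilde a$, and $\kappa^{-1}I\le\mathsf A\le\kappa I$. The iteration
$$c\mapsto c+\kappa^{-1}(\mathsf b-\mathsf Ac)$$
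contracts by $1-\kappa^{-2}$, so polynomially many steps suffice. Each step uses sums and products of polynomially bounded numbers.

Finite differences of tanh approximate the identity and the square, and hence products, to any inverse polynomial accuracy with polynomial weights [10]. We carry the values of $\tilde a$ through the layers by the 1-Lipschitz map $t\mapsto\tanh(\eta t)/\eta$ with small $\eta$. Since the iteration contracts, errors accumulate at most polynomially. Thus, for any fixed $C'$, some network with polynomial size and weights has $\mathbb E_\theta\|u-\hat u\|_{H^1}^2\le\varepsilon^{C'}$.

*Step 4: training.* Let $P\ge\max(2,\kappa)$ be a polynomial bound for the number and magnitude of the weights of this architecture. Both losses are bounded by $P^C$ on the class. They are Lipschitz in the weights with constant $P^{CP}(1+|\theta'|)$, where $\theta'$ contains the at most $P$ inputs used.

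Hoeffding's inequality on a net of the weights now bounds the expected uniform deviation between empirical and population loss by $P^C\sqrt{\log N/N}$. For the first loss, the population loss is $\|\mathcal G-\hat m\|_2^2$. For the second, it exceeds its value at $u$ by $\frac12\mathbb E_\theta\int a|\nabla(\hat u-u)|^2$. Taking $C'$ and then $N$ large enough, Step 3 and (9) prove the first claim.

The second claim follows because $l(\cdot,0)$ is Lipschitz and $\mathbb E_\theta\, l(\mathcal G,0)\ge c$. ∎

## 7 Discussion and Conclusion

For the threshold model, Theorems 1 and 4 separate the two surrogates exponentially. Uniformly in the parameter dimension, error $\varepsilon$ needs at most $\varepsilon^{-C}$ training points for a network. A GP with an admissible kernel needs $\exp(\varepsilon^{-c})$, unless its nugget is correspondingly small. Adaptive designs and learned linear metrics do not close the gap.

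For rough lognormal fields, the gap is superpolynomial. Polynomial expansions in wavelet coordinates do attain algebraic rates for such fields [1, 7]. Since a linear change of coordinates can be absorbed into $A$, Theorem 3 identifies a limitation of radial kernels in every coordinate system.

Some restriction on the kernel is necessary, since $\mathcal G_i(\theta)\mathcal G_i(\theta')$ reproduces the target exactly. Kernels built on general nonlinear features, such as the permeability itself, are not covered. Theorem 4 concerns global minimizers and says nothing about the cost of finding them, or about the Laplace covariance used in [17]. Our constants are not optimized, and the results make no prediction for the low-dimensional experiments with uniform priors in that work. Finding the sharp exponents, and proving the same gap for networks trained by gradient descent, remain open.

## Appendix A Proof of Proposition 5

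*Step 1: a bump with a pole.* Let $0\le h\le1$ be smooth and radial, equal to one for $|x|\le1/2$ and zero for $|x|\ge1/2+\delta_0$. For a unit vector $\zeta$, the function $\varphi(|x|)\,\zeta\cdot x/|x|$ solves $\nabla\cdot(e^{th}\nabla U)=0$ if
$$\varphi'=\varrho^{1-d}e^{-th}J,\qquad J'=(d-1)\varrho^{d-3}e^{th}\varphi,\qquad\varrho=|x|.$$
Start from $\varphi=\varrho$ for $\varrho\le1/2$. Outside the support of $h$, we have $\varphi=A_1(t)\varrho+A_2(t)\varrho^{1-d}$ with $A_1,A_2$ entire. As $\delta_0\to0$, Gronwall's inequality gives, locally uniformly in $t$,
$$A_1(t)\to(e^t+d-1)/d,\qquad A_2(t)\to2^{-d}(1-e^t)/d.$$
By Hurwitz's theorem, we can fix $\delta_0$ so that $A_2/A_1$ has a simple pole $t_*$ near $\log(d-1)+i\pi$.

*Step 2: the cell operator.* Let $q_t=e^{th}-1$, and let $\Pi$ project $L^2(\mathbb R^d;\mathbb C^d)$ orthogonally onto gradients. Then
$$(I+\Pi q_t)(I+\Pi q_{-t})=I+\Pi[q_t,\Pi]q_{-t}.$$
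The commutator is compact because $q_t\in C_c^\infty$. Apply the analytic Fredholm theorem [25, Theorem VI.14] to both orders of this product. It follows that $I+\Pi q_t$ is invertible outside a discrete set not containing zero. The same holds for its compression to $L^2(B_1)$, where $B_1=B(0,1)$, because the operator is block triangular.

The solution of Step 1, divided by $A_1(t)$, satisfies $(I+\Pi q_t)\nabla U=\zeta$ on $B_1$. Integration by parts and radial symmetry give
$$\int_{B_1}q_t(I+\Pi q_t)^{-1}\zeta=-|S^{d-1}|\,\frac{A_2(t)}{A_1(t)}\,\zeta.\tag{11}$$
Let $\Omega$ be a disc $|t|<R_0$ with small closed discs about the exceptional points removed. We choose it so that the inverse is uniformly bounded on $\Omega$, and so that $\Omega$ contains a real interval about zero and a circle $\mathcal C$ enclosing only the exceptional point $t_*$.

*Step 3: the background.* Choose a ball $B'\Subset D\setminus\{x_i\}$ on which $|\nabla u_0\cdot\nabla z_0|\ge c$, where $z_0$ is the Green function of $-\Delta$ with pole $x_i$. It exists by the last paragraph of the proof of Proposition 1. Let $B_0$ be a smaller concentric ball.

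For complex $b$ that is small in $C^\beta$, let $u_b$ solve (1) with $a=e^b$. Let $S_bF\in H_0^1(D)$ solve $-\nabla\cdot(e^b\nabla S_bF)=\nabla\cdot(e^bF)$. Both depend holomorphically on $b$, by Neumann series.

Interior Schauder estimates hold for these equations, viewed as strongly elliptic systems [13, Chapter 5]. They show that $F\mapsto(S_bF)(x_i)$ is bounded on $L^2(B')$, so it equals $\int Z_b\cdot F$ for some $Z_b$. Test with compactly supported $F$ for which $e^bF$ is divergence free, and then with gradients. This shows that $Z_b=-e^b\nabla z_b$, where $z_b$ solves the homogeneous equation in $B'$.

Hence $\nabla u_b$ and $Z_b$ are bounded in $C^\beta$ near $\overline{B_0}$. By the Schwarz lemma, they differ there from $\nabla u_0$ and $-\nabla z_0$ by $O(\|b\|_{C^\beta})$.

*Step 4: perturbation.* Put $b=\alpha+te$. Restrict $-\nabla S_b$ to $B(x_0,r)$ and rescale it to an operator $T_t$ on $L^2(B_1)$. For $F$ supported in $B(x_0,r)$, the field $\nabla S_0F+\Pi F$ is harmonic in $D$, so its norm on that ball is at most $Cr^{d/2}\|F\|_{L^2}$. Also, $\|\nabla S_b-\nabla S_0\|\le Cr_0$. Therefore $T_t=\Pi+O(r_0)$ on $L^2(B_1)$.

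Let $G(t)=\mathsf G(\alpha+t(h_r+e))$. For real $t$ near zero, the identity $u=u_b+S_b((e^{th_r}-1)\nabla u)$ gives
$$G(t)=u_b(x_i)+r^d\int_{B_1}Z_b(x_0+r\,\cdot)\cdot q_t(I+T_tq_t)^{-1}\nabla u_b(x_0+r\,\cdot).$$
For small $r_0$, this extends $G$ to a uniformly bounded holomorphic function on $\Omega$. The first term is holomorphic on the whole disc. By (11), the integral converges uniformly, as $r_0\to0$, to
$$|S^{d-1}|\,\frac{A_2(t)}{A_1(t)}\,\nabla u_0(x_0)\cdot\nabla z_0(x_0).$$
Consequently $|\oint_{\mathcal C}(G-P)\,dt|\ge cr^d$, and so $\max_{\mathcal C}|G-P|\ge cr^d$.

On a fixed real interval about zero, the $L^2$ norm and Cauchy's bound for the derivative control the supremum by interpolation. The two-constants theorem [24] then gives a fixed $\vartheta\in(0,1)$ such that
$$cr^d\le\max_{\mathcal C}|G-P|\le C\|G-P\|_{L^2(-1,1)}^{\vartheta}(C+S)^{1-\vartheta}.$$
This proves the proposition. ∎
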